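# Approximating Any-Order Shapley Interactions for Fixed-Depth Lipschitz Graph Neural Networks after Near-Linear Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley Interactions (SIs) explain a prediction of a Graph Neural Network (GNN) through the joint contributions of its nodes. Their exact computation with GraphSHAP-IQ requires a linear readout and is exponential in the size of the receptive fields. We remove both restrictions at the price of a controlled additive error. Our results hold on every graph, for GNNs of fixed depth built from weighted sums and Lipschitz maps with known constants, which includes deep ReLU readouts. We show that $\varepsilon^{-2}$ times polylogarithmically many forward passes suffice to give every node a random label of comparable size. The effect of changing any set of nodes can then be estimated from their labels alone, within $\varepsilon$ times the layer-wise Lipschitz bound on that change. Consequently, any Shapley or Möbius interaction of fixed order is estimated in polylogarithmic time at fixed accuracy. All Shapley values are estimated in near-linear time, each within $\varepsilon$ times its own Lipschitz bound. For fixed order and accuracy, we also compute in near-linear time an SI-Graph with linearly many hyperedges that approximates every Shapley interaction index up to that order. The total label size is optimal up to polylogarithmic factors.

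## 1 Introduction

The Shapley Value (SV) distributes a prediction among the inputs of a model, and SIs extend it to groups of inputs (Grabisch & Roubens, 1999; Bordt & von Luxburg, 2023). Both average over exponentially many maskings. For tree ensembles, the structure of the model removes this cost (Lundberg et al., 2020). Muschalik et al. (2025) pursued the same goal for GNNs. They proved that, under a linear readout, every non-zero Möbius Interaction (MI) lies inside a receptive field. Their algorithm GraphSHAP-IQ enumerates the subsets of these fields and obtains SIs of any order exactly.

Two obstacles remain. A node with $r$ neighbors already forces $2^r$ model calls. Moreover, as the same authors observe, deep readouts create interactions outside all receptive fields. Sampling avoids enumeration, but pays for every marginal contribution with a model call. Recomputing only the affected part of the network helps on graphs of bounded degree. In the presence of hubs, however, one masked node can affect the whole graph within two layers.

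In this work, we replace receptive fields by small random sets of computation paths. Each node keeps polylogarithmically many paths to the output, whatever its degree. A multilevel estimator on these paths recovers the non-linear response of the network to a change of any set of nodes. In effect, a model call near a fixed masking costs time nearly proportional to the number of changed nodes, and not to the size of the graph.

**Contribution.** We consider networks of fixed depth that consist of weighted sums and Lipschitz maps, and we measure errors against the layer-wise Lipschitz bound $\pi_i$ on the effect of node $i$.

1. We construct node labels, computable in near-linear time, from which the effect of any perturbation is estimated (Theorem 3.5). No degree bound, smoothness or linear readout is needed.
2. We answer queries for SIs and MIs of any order from such labels (Theorem 3.6). In particular, all SVs are obtained within $\varepsilon\pi_i$ for the cost of $\tilde O(\varepsilon^{-2})$ forward passes. Permutation sampling spends order $n\varepsilon^{-2}$ passes on this guarantee.
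3. We compute a sparse SI-Graph of any fixed order in near-linear time, with a uniform error bound on all hyperedges (Theorem 3.8).
4. We show that the label size is nearly optimal, and that exactness and relative error are unattainable under standard hypotheses (Section 4).

**Related Work.** Model-agnostic estimators of SVs and SIs evaluate the full model on sampled maskings (Castro et al., 2009; Fumagalli et al., 2023), and sparse recovery of MIs assumes that few of them matter (Kang et al., 2024). TN-SHAP-G fits a graph-aligned tensor network, and its accuracy depends on the quality of that fit (Heidari & Rabusseau, 2026). Boetius et al. (2026) certify bounds on SVs through neural network verification. DeepSHAP (Lundberg & Lee, 2017) is fast but heuristic. Relevance propagation on walks (Xiong et al., 2022) and Aumann–Shapley attribution for polynomial GNNs (Feng et al., 2026) compute different quantities. To our knowledge, none of these methods guarantees near-linear time on graphs of unbounded degree for the SVs or SIs of the masking game.

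Our tools have clear predecessors. Assigning random precisions along a recursion tree is the precision sampling of Andoni et al. (2010). Lemma 3.3 is a form of randomized multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015), which Syed & Wang (2023) apply to nested expectations. Barron & Klusowski (2018) sample network paths by their weights, Chen et al. (2018) use stored GNN activations as control variates, and Cohen (1997) gives every node of a graph a mergeable sketch. The new ingredient is a pruning rule that does not depend on the perturbation. It lets one random tree serve all perturbations while containing few copies of each node. Theorem 3.8 adds a hashing variant of the algorithm of Goldreich & Levin (1989).

## 2 Background

### 2.1 From Shapley Values to Möbius Interactions

Let $N=\{1,\dots,n\}$ and let $\nu:\mathcal P(N)\to\mathbb R$ be a game. The discrete derivative of a non-empty set $S$ at $T\subseteq N$ is
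$$\Delta_S(T):=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\,\nu\big((T\setminus S)\cup S'\big).$$
We write $\mathbb E_t$ for the expectation over a set $T$ that contains each node independently with probability $t$. For a probability measure $\mu$ on $[0,1]$, define
$$I_\mu(S):=\int \mathbb E_t[\Delta_S(T)]\,d\mu(t).\tag{1}$$
The standard indices have this form (Owen, 1972; Fujimoto et al., 2006; Sundararajan et al., 2020; Tsai et al., 2023).

| Index | Measure $\mu$ |
|---|---|
| SV ($\lvert S\rvert=1$) and Shapley Interaction Index (SII) | uniform |
| MI, and lower orders of the Shapley Taylor index (STII) | point mass at $0$ |
| Banzhaf interaction | point mass at $1/2$ |
| Top order $k$ of STII | $\mathrm{Beta}(1,k)$ |
| Top order $k$ of the Faithful Shapley index (FSII) | $\mathrm{Beta}(k,k)$ |

We assume throughout that $\mu$ can be sampled. An **SI-Graph** of order $k$ is a hypergraph on $N$ that carries such scores on the sets of size at most $k$.

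### 2.2 Graph Neural Networks

Given a graph with edge set $E$ and node features $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$, an $\ell$-layer GNN sets $\mathbf h^{(0)}_i=\mathbf x_i$ and computes
$$\mathbf h_i^{(k)}=\rho^{(k)}\Big(\mathbf h_i^{(k-1)},\sum_{j\in\mathcal N(i)}a_{ij}\,\varphi^{(k)}(\mathbf h_j^{(k-1)})\Big),\qquad f(\mathbf X)=\sigma\Big(\sum_i a_i\mathbf h_i^{(\ell)}\Big).\tag{2}$$
The coefficients $a_{ij}$ and $a_i$ express sum, mean or degree-normalized aggregation. The output is a regression value or a logit. As in Muschalik et al. (2025), the **graph game** is $\nu(T):=f(\mathbf X^{(T)})$, where $\mathbf X^{(T)}$ replaces the features of the nodes outside $T$ by a baseline $\mathbf b$.

## 3 Any-Order Shapley Interactions on Arbitrary Graphs

Section 3.1 introduces the model class and the error scale. Section 3.2 constructs the labels, and Section 3.3 derives the algorithms for SIs. Appendix A contains all proofs.

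### 3.1 Lipschitz Networks and Path Weights

We work with the computation graph of the model. Its vertices are called *units* and its edges *arcs*.

**Assumption 3.1 (Architecture).** The model $f$ is computed on a directed acyclic graph with $M$ arcs and depth $L$. Its sources are the input units $i\in N$, with states $h_i=\mathbf x_i$. Its only sink is the output unit $o$, with $h_o=f(\mathbf X)\in\mathbb R$. Every non-input unit $v$ computes
$$z_v=\sum_{e=(u\to v)}B_e(h_u),\qquad h_v=\rho_v(z_v).$$
All maps act between Euclidean spaces. Each $\rho_v$ is $1$-Lipschitz, and each $B_e$ is $w_e$-Lipschitz for a known $w_e>0$.

**Scope of the Assumption.** The GNN (2) satisfies Assumption 3.1 whenever $\rho^{(k)}$, $\varphi^{(k)}$ and $\sigma$ have known Lipschitz bounds. If $\rho^{(k)}$ is $\Lambda$-Lipschitz, let the self-arc send $\Lambda(h,0)$, let the neighbor arcs send $\Lambda(0,a_{ij}\varphi^{(k)}(h))$, and let the unit apply $z\mapsto\rho^{(k)}(z/\Lambda)$. The readout is treated in the same way. This gives $L=\ell+1$ and $M=O(\ell(n+|E|))$. The depth $L$ counts aggregation steps only, so the update maps and the readout may be arbitrarily deep perceptrons. Skip connections and virtual nodes are also allowed.

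We charge unit cost for one evaluation of some $\rho_v$ or $B_e$ and for one vector operation. A forward pass thus costs $\Theta(M)$. The notation $\tilde O$ hides a factor $(\log(2M/\varepsilon))^{O(L)}$, which is polylogarithmic at fixed depth.

**Definition 3.2 (Path Weights).** For a directed path $p$ ending in $o$, let $u(p)$ be its first unit and $w(p)$ the product of its arc weights. The empty path has $u(p)=o$ and weight $1$. Define
$$\gamma_u:=\sum_{p:\,u(p)=u}w(p),\qquad s(p):=\frac{w(p)}{\gamma_{u(p)}},\qquad \pi_i:=\gamma_i\|\mathbf x_i-\mathbf b\|,\qquad \pi(S):=\sum_{i\in S}\pi_i .$$
We call $s(p)$ the *share* of $p$.

One backward pass computes all $\gamma_u$. They give the usual layer-wise bounds
$$|f(\mathbf X')-f(\mathbf X)|\le D(\mathbf X,\mathbf X'):=\sum_i\gamma_i\|\mathbf x_i'-\mathbf x_i\|,\qquad |\Delta_S(T)|\le 2^{|S|-1}\min_{i\in S}\pi_i .\tag{3}$$
For a fixed GNN with mean aggregation, mean pooling and bounded features, $\pi(N)$ is bounded independently of the graph. An error of $\varepsilon\pi_i$ is then of order $\varepsilon/n$ for an average node.

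### 3.2 A Sketch of the Graph Game

A sampled message must be scaled up to remain unbiased, and the next non-linearity is then evaluated at the wrong point. We repair this by computing a few randomly chosen terms at higher resolution and using them to correct the others.

A *$J$-level* is a random variable $G\in\{0,\dots,J\}$ with $\Pr(G\ge j)=2^{-j}$ for $0\le j\le J$. It satisfies $\mathbb E\,2^G=1+J/2$. For vectors $A^0,\dots,A^J$, write
$$\operatorname{Tel}_G(A^0,\dots,A^J):=A^0+\sum_{j=1}^{G}2^j(A^j-A^{j-1}).$$
Only $A^0,\dots,A^G$ are needed to evaluate this expression.

**Lemma 3.3 (Multilevel Sums).** Let $c$ range over at most $2^J$ indices, and let $A_c^j$ be random vectors with $\mathbb E\|A_c^j-a_c\|^2\le 2^{-j}\sigma_c^2$ for $0\le j\le J$. Let $G_c$ be independent $J$-levels that are independent of all these vectors. Then
$$\mathbb E\Big\|\sum_c\big(\operatorname{Tel}_{G_c}(A_c^0,\dots,A_c^J)-a_c\big)\Big\|^2\le(4J+1)\sum_c\sigma_c^2 .$$

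Let $J\ge1$ be the least integer such that every unit has at most $2^J$ incoming arcs, and put $\kappa:=4J+1$. The paths ending in $o$ form a tree. Its root is the empty path $\varnothing$, and the children of $p$ are the paths $ep$, where the arc $e$ enters $u(p)$. Give every non-empty path an independent $J$-level $G_p$.

**Definition 3.4 (Path Estimator).** Fix an *anchor* $\mathbf X$ with states $z_v,h_v$, and a *query* $\mathbf X'$. For a path $p$ with $v=u(p)$ and a *resolution* $m\in\mathbb N_0$, define
$$Y_p^m:=\begin{cases}0&\text{if } s(p)<2^{-m},\\ \mathbf x_v'-\mathbf x_v&\text{if } s(p)\ge 2^{-m}\text{ and } v\in N,\\ \rho_v\Big(z_v+\sum_{e}\operatorname{Tel}_{G_{ep}}\big(A_{ep}^{m},\dots,A_{ep}^{m+J}\big)\Big)-h_v&\text{otherwise.}\end{cases}$$
The sum runs over the arcs $e=(u\to v)$, and $A_{ep}^{m'}:=B_e(h_u+Y_{ep}^{m'})-B_e(h_u)$.

The vector $Y_p^m$ estimates the change of the state of $v$, so $f(\mathbf X)+Y_\varnothing^m$ estimates $f(\mathbf X')$. The pruning rule in the first case does not involve the query. Hence the relevant part of the tree can be built in advance.

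> **Algorithm 1: PathSketch**
>
> **Require:** network, anchor $\mathbf X$, resolution $m$.
> 1. Compute all $z_v$, $h_v$ and $\gamma_v$.
> 2. Keep the empty path and set $g(\varnothing)=0$.
> 3. For every kept path $p$ and every arc $e$ entering $u(p)$, draw $G_{ep}$ and set $g(ep)=g(p)+G_{ep}$. Keep $ep$ if $s(ep)\ge 2^{-m-g(ep)}$.
> 4. **Return** as the label of node $i$ the kept paths that start at $i$, together with the arcs, anchor states, shares and levels along them.

**Theorem 3.5 (Path Sketch).** Suppose Assumption 3.1 holds. Fix an anchor $\mathbf X$ and $\varepsilon\in(0,1)$, and let
$$K:=2\varepsilon^{-2}\big((4J+1)(1+J/2)\big)^L=\tilde O(\varepsilon^{-2}).$$
For a suitable $m$, Algorithm 1 runs in expected time $O(KM)$, and every label has at most $K$ paths in expectation. For every fixed query $\mathbf X'$ that differs from $\mathbf X$ only on a set $S$, the value $Y_\varnothing^m$ can be computed from the labels of $S$ in expected time $O(|S|KL^2J^2)$, and
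$$\mathbb E\big(f(\mathbf X)+Y_\varnothing^m-f(\mathbf X')\big)^2\le\varepsilon^2D(\mathbf X,\mathbf X')^2 .$$

The error is proportional to the size of the perturbation. One sketch therefore resolves the effect of a single node in a very large graph as well as the effect of half of its nodes. The anchor and the new features are arbitrary. Given the shared weights of the GNN, queries do not access the graph.

### 3.3 Computing Shapley Interactions from Labels

By (1), an interaction is an average of discrete derivatives at random maskings. We use these maskings as anchors and apply Lemma 3.3 once more across the anchors. This keeps the overall dependence on the accuracy at the Monte Carlo rate.

**Theorem 3.6 (Any-Order Interactions).** Suppose Assumption 3.1 holds, and fix $\mu$ and $\varepsilon\in(0,1)$. In expected time $\tilde O(M\varepsilon^{-2})$, one can compute node labels of expected size $\tilde O(\varepsilon^{-2})$ with the following property. For every non-empty $S\subseteq N$, the labels of $S$ determine an estimate $\hat I(S)$, computable in expected time $2^{|S|}|S|\,\tilde O(\varepsilon^{-2})$, with
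$$\big(\mathbb E(\hat I(S)-I_\mu(S))^2\big)^{1/2}\le\varepsilon\,2^{|S|}\,\pi(S).$$

The same labels serve all orders. The elements of $S$ may also be disjoint groups of nodes that are masked together. In that case, $\pi(S)$ and the linear factor in the time bound refer to their union. This covers the SV of a subgraph that acts as one player, the kind of score used by SubgraphX (Yuan et al., 2021).

**Corollary 3.7 (All Shapley Values).** Under Assumption 3.1, in expected time $\tilde O(M\varepsilon^{-2})$ one can estimate all $n$ SVs so that, with probability at least $1-1/n$, the error is at most $\varepsilon\pi_i$ for every node $i$. The same holds for the $n$ marginal contributions $\Delta_i(T)$ at any given $T$.

Querying all sets of size $k$ would take time of order $n^k$, and with deep readouts the large interactions need not lie within receptive fields. They can nevertheless be found in near-linear time.

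**Theorem 3.8 (SI-Graph).** Suppose Assumption 3.1 holds. Fix $k\ge1$, $\varepsilon\in(0,1)$, and measures $\mu_1,\dots,\mu_k$ with densities bounded by $\beta$. In expected time $\tilde O(M)$, one can compute an SI-Graph $\hat\Phi$ with $O(n)$ non-zero scores such that, with probability at least $1-1/n$,
$$|\hat\Phi(S)-I_{\mu_{|S|}}(S)|\le\varepsilon\min_{i\in S}\pi_i\qquad\text{for all } S \text{ with } 1\le|S|\le k .$$
The implied constants depend on $k$, $\varepsilon$ and $\beta$.

Theorem 3.8 applies to SII at all orders and to the top orders of STII and FSII. With Corollary 3.7, it also yields the complete second-order STII and 2-SII graphs. The node scores of the former are $\Delta_i(\emptyset)$. Those of the latter are
$$\phi^{\mathrm{SV}}(i)-\tfrac12\sum_{j\ne i}\phi^{\mathrm{SII}}(ij)=\phi^{\mathrm{SV}}(i)-\tfrac12\big(\Delta_i(N)-\Delta_i(\emptyset)\big),$$
because $\frac{d}{dt}\mathbb E_t\Delta_i(T)=\sum_{j\neq i}\mathbb E_t\Delta_{ij}(T)$.

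## 4 Optimality of the Guarantees

The labels of Theorem 3.6 have total expected size $\tilde O(n\varepsilon^{-2})$, even if the graph has order $n^2$ edges. A reconstruction argument in the style of Dinur & Nissim (2003) shows that this size is needed.

**Proposition 4.1 (Size).** There is a one-layer ReLU GNN with linear readout for which the following holds. Let $\varepsilon\le1/16$ and $n\ge\varepsilon^{-2}$. Any encoding of $n$-node graphs from which all pairwise MIs can be recovered within $\varepsilon(\pi_i+\pi_j)$ uses $\Omega(n\varepsilon^{-2})$ bits in the worst case.

The next result explains why we give up exactness and use an a priori error scale. The Orthogonal Vectors hypothesis concerns $a_1,\dots,a_n,b_1,\dots,b_n\in\{0,1\}^d$ with $d=\lceil\log^2n\rceil$. It states that, for every $\delta>0$, no randomized algorithm detects an orthogonal pair $a_i,b_j$ in time $O(n^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

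**Proposition 4.2 (Accuracy).** Consider ReLU networks with $L\le3$ that satisfy Assumption 3.1.

1. Under the Orthogonal Vectors hypothesis, for no $\delta>0$ can all first-order MIs be estimated within $\varepsilon\pi_i$ in time $M^{1+o(1)}\varepsilon^{-1+\delta}$.
2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm estimates all SVs within $\frac12\max_i|\phi^{\mathrm{SV}}(i)|$.

## 5 Limitations and Future Work

Our results are asymptotic, and we report no experiments. The **overhead in the depth** is $O(\log M)^{2L}$ in Theorem 3.5, which exceeds $n$ on small molecules. There, exact computation or local recomputation remains preferable. Whether a polynomial dependence on $L$ is possible is open. The **error scale** $\pi_i$ is a worst-case bound and can be much larger than the attributions of a trained model. **Max aggregation** over large neighborhoods is not covered by Assumption 3.1 at fixed depth. Finally, Theorem 3.8 controls **each interaction separately**. Many small interactions may have a large sum, so the theorem does not give all lower-order terms of $k$-SII for $k\ge3$.

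## 6 Conclusion

We showed that neither large receptive fields nor deep readouts prevent fast approximation of SIs for Lipschitz GNNs of fixed depth. After near-linear preprocessing, short labels determine interactions of any order up to an error governed by the layer-wise Lipschitz bounds. They also yield all SVs and a sparse SI-Graph of any fixed order in near-linear time.

## A Proofs

### A.1 Proof of Lemma 3.3

Fix $c$ and drop it from the notation. The variables $Q_j:=2^j\mathbf 1[G\ge j]$ form a martingale with $Q_0=1$ and $\mathbb EQ_j^2=2^j$. Its increments are therefore centered and orthogonal, with $\mathbb E(Q_j-Q_{j-1})^2=2^{j-1}$. Let $Z:=\operatorname{Tel}_G(A^0,\dots,A^J)$. Summation by parts gives
$$Z-A^J=\sum_{j=1}^J(Q_j-1)(A^j-A^{j-1})=\sum_{j=1}^J(Q_j-Q_{j-1})(A^J-A^{j-1}).$$
Conditionally on all $A_c^j$, the vectors $Z_c-A_c^J$ are independent and centered. Hence
$$\mathbb E\Big\|\sum_c(Z_c-a_c)\Big\|^2=\sum_c\sum_{j=1}^J2^{j-1}\,\mathbb E\|A_c^J-A_c^{j-1}\|^2+\mathbb E\Big\|\sum_c(A_c^J-a_c)\Big\|^2 .$$
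By the triangle inequality in $L^2$, we have $\mathbb E\|A_c^J-A_c^{j-1}\|^2\le4\cdot2^{-(j-1)}\sigma_c^2$. The first term is thus at most $4J\sum_c\sigma_c^2$. By Cauchy–Schwarz, the second is at most $2^J\sum_c2^{-J}\sigma_c^2$. ∎

### A.2 Proof of Theorem 3.5

**Deterministic bounds.** Let $y_v:=h_v(\mathbf X')-h_v(\mathbf X)$. Define $D_i:=\|\mathbf x_i'-\mathbf x_i\|$ for input units and $D_v:=\sum_{e=(u\to v)}w_eD_u$ for all other units. Induction gives $\|y_v\|\le D_v$.

Unfolding the recursion shows that $D:=D_o=D(\mathbf X,\mathbf X')$ is the sum of $w(p)D_{u(p)}$ over all paths $p$ from an input to $o$. The paths through $v$ contribute exactly $\gamma_vD_v$ to this sum. Therefore
$$\gamma_vD_v\le D\qquad\text{for every unit } v.\tag{4}$$

**Error.** Let $\lambda(v)$ be the length of a longest path from an input to $v$. We claim that, for every path $p$ with $u(p)=v$ and every $m\ge0$,
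$$\mathbb E\|Y_p^m-y_v\|^2\le\kappa^{\lambda(v)}\,2^{-m}\,\frac{D\,D_v}{w(p)}.\tag{5}$$
We use induction on $\lambda(v)$ and follow the three cases of Definition 3.4.

If $s(p)<2^{-m}$, then $Y_p^m=0$, and (4) gives
$$\|y_v\|^2\le D_v\,\frac{D}{\gamma_v}=s(p)\,\frac{D\,D_v}{w(p)}\le2^{-m}\,\frac{D\,D_v}{w(p)}.$$
In the second case, the error is zero.

In the third case, let $a_e:=B_e(h_u+y_u)-B_e(h_u)$ for $e=(u\to v)$, so that $y_v=\rho_v(z_v+\sum_ea_e)-h_v$. The induction hypothesis and $w(ep)=w_ew(p)$ give
$$\mathbb E\|A_{ep}^{m+j}-a_e\|^2\le w_e^2\,\mathbb E\|Y_{ep}^{m+j}-y_u\|^2\le2^{-j}\sigma_e^2,\qquad \sigma_e^2:=\kappa^{\lambda(v)-1}2^{-m}\frac{D}{w(p)}\,w_eD_u .$$
The vectors $A_{ep}^{m+j}$ depend only on the levels of proper descendants of the children of $p$. They are therefore independent of the levels $G_{ep}$ of these children, and Lemma 3.3 applies. Since $\rho_v$ is $1$-Lipschitz and $\sum_ew_eD_u=D_v$, we obtain
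$$\mathbb E\|Y_p^m-y_v\|^2\le\kappa\sum_e\sigma_e^2=\kappa^{\lambda(v)}2^{-m}\frac{D\,D_v}{w(p)}.$$
This proves (5). At the root, it reads
$$\mathbb E(Y_\varnothing^m-y_o)^2\le\kappa^L2^{-m}D^2.\tag{6}$$
Choose $m$ minimal with $2^m\ge\kappa^L\varepsilon^{-2}$. Then the error bound holds, and $2^m\le2\kappa^L\varepsilon^{-2}$.

**Only kept paths matter.** By induction from the root, the evaluation of $Y_\varnothing^m$ calls a path $p$ only at resolutions in $[m,m+g(p)]$. Suppose $p$ is kept and its child $c$ is not. Then $s(c)<2^{-m-g(c)}$, so $Y_c^{m'}=0$ at every called resolution $m'$. Hence $c$ contributes zero to the sum at $p$.

**Size and preprocessing time.** The variable $g(p)$ is a sum of at most $L$ independent $J$-levels. By Markov's inequality,
$$\Pr(p\text{ is kept})\le\Pr\big(2^{g(p)}\ge2^{-m}/s(p)\big)\le2^m\,s(p)\,(1+J/2)^L .$$
The shares of the paths that start at a given unit sum to one. Thus, for every unit $v$,
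$$\mathbb E\,\#\{\text{kept } p: u(p)=v\}\le2^m(1+J/2)^L\le K.\tag{7}$$
Algorithm 1 inspects an arc into $v$ once for each kept path that starts at $v$. Its expected time is therefore $O(KM)$, with the tree stored through parent pointers.

**Query time.** Suppose a kept path $p$ neither belongs to a label of $S$ nor is an ancestor of a path in such a label. Induction from the leaves shows that $Y_p^{m'}=0$ at all called resolutions, because $\rho_v(z_v)-h_v=0$. It therefore suffices to evaluate the paths in the labels of $S$ and their ancestors, from the leaves upward. By (7), there are at most $(L+1)K|S|$ of them in expectation. Each is evaluated at no more than $LJ+1$ resolutions, and each resulting contribution to its parent has at most $J+1$ terms. ∎

### A.3 Proof of Theorem 3.6

Let $J'\ge1$ be the least integer such that $R:=2^{J'}$ satisfies
$$R\ge2\varepsilon^{-2}\big((4J'+1)\kappa^L+1\big).$$
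Then $R=\tilde O(\varepsilon^{-2})$. Independently for $r=1,\dots,R$, draw $t_r\sim\mu$, a set $T_r$ with inclusion probability $t_r$, and a $J'$-level $G_r$. Run Algorithm 1 with anchor $\mathbf X^{(T_r)}$ and resolution $G_r$, using fresh path levels. The resulting tree contains the kept paths for all smaller resolutions as well.

The label of node $i$ consists of its $R$ path labels, its features, the levels $G_r$, and the bits $\mathbf 1[i\in T_r]$. By (7), each run keeps at most $(1+J'/2)(1+J/2)^L$ paths per unit in expectation. This proves the bounds on preprocessing time and label size.

Given $S$, let $a_r:=\Delta_S(T_r)$. For $S'\subseteq S$, let $Y_r^j(S')$ be the root estimate at resolution $j$ for the query $\mathbf X^{((T_r\setminus S)\cup S')}$ in run $r$. Define
$$A_r^j:=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}Y_r^j(S'),\qquad \hat I(S):=\frac1R\sum_{r=1}^R\operatorname{Tel}_{G_r}(A_r^0,\dots,A_r^{J'}).$$
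Only resolutions $j\le G_r$ are used. Every query differs from its anchor only on $S$, so the time bound follows as in Appendix A.2.

The anchor value $\nu(T_r)$ cancels in the alternating sum, and each query satisfies $D\le\pi(S)$. Conditionally on the sets $T_r$, inequality (6) and the triangle inequality give
$$\mathbb E(A_r^j-a_r)^2\le2^{-j}\kappa^L4^{|S|}\pi(S)^2 .$$
Lemma 3.3, applied conditionally on these sets, yields
$$\mathbb E\Big(\hat I(S)-\frac1R\sum_ra_r\Big)^2\le\frac{(4J'+1)\kappa^L\,4^{|S|}\pi(S)^2}{R}.$$
The $a_r$ are independent with mean $I_\mu(S)$, and $|a_r|\le2^{|S|}\pi(S)$ by (3). Their average has variance at most $4^{|S|}\pi(S)^2/R$. The inequality $(x+y)^2\le2x^2+2y^2$ and the choice of $R$ complete the proof.

If the elements of $S$ are groups, the argument is unchanged, since all $2^{|S|}$ queries differ from the anchor only on the union of the groups. ∎

### A.4 Proof of Corollary 3.7

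Apply Theorem 3.6 with uniform $\mu$, singletons $S$, and accuracy $\varepsilon/4$. By Chebyshev's inequality, each estimate is within $\varepsilon\pi_i$ with probability at least $3/4$. The median of $O(\log(n/\delta))$ independent repetitions is correct for all nodes with probability at least $1-\delta$. Take $\delta=1/n$.

For the marginal contributions, use Theorem 3.5 in the same way. The anchor is $\mathbf X^{(T)}$, and the $n$ queries each toggle one node $i$, so that $D=\pi_i$. ∎

### A.5 Proof of Theorem 3.8

If $\pi_i=0$, all interactions containing $i$ vanish. Otherwise, let $g_i(T):=\Delta_i(T)/\pi_i\in[-1,1]$. By Appendix A.4, for any given $T$ and any constant $\varepsilon_0>0$, we can evaluate all $g_i(T)$ within $\varepsilon_0$ in expected time $\tilde O(M)$, with failure probability $n^{-C}$ for any desired constant $C$. We clip these estimates to $[-1,1]$. We use this routine on $O(\log^3n)$ sets, which are shared by all nodes $i$.

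**Step 1: Large interactions have large Fourier weight.** For $R\subseteq N$ and $t\in(0,1)$, let
$$\psi_R(t,T):=\prod_{j\in R}\frac{\mathbf 1[j\in T]-t}{t(1-t)} .$$
The functions $(t(1-t))^{|R|/2}\psi_R(t,\cdot)$ form an orthonormal basis under $\mathbb E_t$. Let $\hat g_{i,t}(R)$ be the coefficients of $g_i$ in this basis. For $i\in S$ and $R=S\setminus\{i\}$, averaging over one coordinate at a time gives $\mathbb E_t\Delta_S(T)=\pi_i\,\mathbb E_t[g_i\psi_R]$.

Let $|S|\le k$ and $a:=\varepsilon/(2^{k+1}\beta)$, and define
$$I_i^a(S):=\int_a^{1-a}\mathbb E_t[g_i\psi_R]\,d\mu_{|S|}(t).$$
The omitted range has measure at most $2a\beta$. Hence (3) gives
$$\big|I_{\mu_{|S|}}(S)-\pi_iI_i^a(S)\big|\le\varepsilon\pi_i/2.\tag{8}$$
For $R,C\subseteq N$, define
$$\omega_i(R):=2^{-|R|}\int_0^1\hat g_{i,t}(R)^2\,dt,\qquad W_i(C):=\sum_{R:\,R\cap C\neq\emptyset}\omega_i(R).$$
The function $W_i$ is monotone and subadditive. Parseval's identity and $|R|2^{-|R|}\le1/2$ give
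$$\sum_jW_i(\{j\})\le1/2.\tag{9}$$
On $[a,1-a]$ we have $t(1-t)\ge a/2$. By Cauchy–Schwarz, $I_i^a(S)^2\le\beta(4/a)^k\omega_i(R)$.

Put $\theta:=\varepsilon^2/(4\beta(4/a)^k)$, and call $j$ a *partner* of $i$ if $W_i(\{j\})>\theta$. If some $j\in S\setminus\{i\}$ is not a partner of $i$, then $\omega_i(R)\le\theta$ and $|I_i^a(S)|\le\varepsilon/2$. With (8), this shows
$$|I_{\mu_{|S|}}(S)|\le\varepsilon\pi_i\quad\text{unless all nodes in } S\setminus\{i\}\text{ are partners of } i.\tag{10}$$

**Step 2: Estimating $W_i(C)$.** Draw $t$ uniformly and $T$ with inclusion probability $t$. Obtain $T'$ from $T$ by resampling each membership independently with probability $1/2$. Obtain $T''$ from $T'$ by resampling all memberships in $C$. The first operation multiplies the coefficient at $R$ by $2^{-|R|}$, and the second removes all $R$ that meet $C$. Therefore
$$W_i(C)=\mathbb E\big[g_i(T)\,(g_i(T')-g_i(T''))\big].$$
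The integrand lies in $[-2,2]$, and evaluation errors change it by at most $4\varepsilon_0$. Let $\varepsilon_0\le\theta/32$. By Hoeffding's inequality, $O(\theta^{-2}\log n)$ triples estimate $W_i(C)$ within $\theta/4$ for all $i$, except with arbitrarily small inverse-polynomial probability.

**Step 3: Finding the partners.** In one round, assign the nodes independently and uniformly to $H:=\lceil8/\theta\rceil$ buckets. For each bucket and each binary digit position, let $C$ be the set of nodes in the bucket whose index has a one in that position, and estimate all $W_i(C)$. For each $i$ and each bucket, decode an index by setting a digit to one exactly when the corresponding estimate exceeds $\theta/2$.

Let $j$ be a partner of $i$, and let $C_j$ consist of the other nodes in its bucket. Subadditivity and (9) give $\mathbb EW_i(C_j)\le1/(2H)\le\theta/16$. Thus $W_i(C_j)\le\theta/4$ with probability at least $3/4$. On this event, a test set in that bucket has $W_i(C)>\theta$ if it contains $j$, and $W_i(C)\le\theta/4$ otherwise. If the estimates are accurate, the bucket therefore decodes to $j$.

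Run $O(\log n)$ independent rounds, and let $P_i$ be the set of nodes decoded for $i$ in at least half of them. Then $|P_i|\le2H$. By Hoeffding's inequality and a union bound, with high probability every $P_i$ contains all partners of $i$.

**Step 4: Estimating the scores.** For a set $S$, let $i$ be its member with the smallest $\pi_i$, breaking ties by index, and let $R=S\setminus\{i\}$. If $R\not\subseteq P_i$, set $\hat\Phi(S):=0$. This is accurate by (10). At most $n(2H+1)^{k-1}$ sets remain, and they are enumerated directly from the lists $P_i$.

For these sets, estimate $I_i^a(S)$ by averaging $\mathbf 1[a\le t\le1-a]\,g_i(T)\psi_R(t,T)$ over fresh samples with $t\sim\mu_{|S|}$. The samples are shared by all sets of the same size. Each term is bounded by $a^{-k}$. If also $\varepsilon_0\le\varepsilon a^k/4$, then $O(a^{-2k}\varepsilon^{-2}\log n)$ samples give error at most $\varepsilon/2$ for all remaining sets, with high probability. Let $\hat\Phi(S)$ be $\pi_i$ times this estimate. By (8), its error is at most $\varepsilon\pi_i$.

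Steps 2 to 4 evaluate the functions $g_i$ at $O(\log^3n)$ sets. All other work takes time $O(n\log^3n)$, and $n\le M$. Suitable constants make the total failure probability at most $1/n$. ∎

### A.6 Proof of Proposition 4.1

Consider the GNN
$$f(\mathbf X)=\sum_v\operatorname{ReLU}\Big(\sum_{u\in\mathcal N(v)}x_u-1\Big)$$
with scalar features $1$ and baseline $0$. Here $\pi_i$ is the degree of $i$, and the MI of $\{i,j\}$ is the number of common neighbors of $i$ and $j$.

Let $d$ be the power of two with $1/(512\varepsilon^2)<d\le1/(256\varepsilon^2)$, and let $\mathbf H$ be a $d\times d$ Hadamard matrix. For $\mathbf A\in\{\pm1\}^{d\times d}$, build a graph on $4d$ nodes as follows. It has $2d$ hubs $(c,\pm1)$ with $1\le c\le d$, and one further node for each row of $\mathbf A$ and each row of $\mathbf H$. The node of a row $\mathbf r$ is adjacent to the hubs $(c,\mathbf r_c)$, so it has degree $d$. The MI between row $i$ of $\mathbf A$ and row $j$ of $\mathbf H$ equals $(d+(\mathbf A\mathbf H^\top)_{ij})/2$.

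An encoding therefore determines every entry of $\mathbf A\mathbf H^\top$ within $4\varepsilon d$. If $\mathbf A$ and $\mathbf A'$ have the same encoding, then
$$d\,\|\mathbf A-\mathbf A'\|_F^2=\|(\mathbf A-\mathbf A')\mathbf H^\top\|_F^2\le d^2(8\varepsilon d)^2 .$$
The two matrices thus differ in at most $16\varepsilon^2d^3\le d^2/16$ entries. A Hamming ball of this radius has at most $2^{d^2/2}$ elements.

Now take $q=\lfloor n/(4d)\rfloor\ge1$ disjoint graphs of this kind, with arbitrary matrices, and add isolated nodes to reach $n$. There are $2^{qd^2}$ choices, and one encoding serves at most $2^{qd^2/2}$ of them. Hence some encoding has $\Omega(qd^2)=\Omega(n\varepsilon^{-2})$ bits. ∎

### A.7 Proof of Proposition 4.2

Both constructions use scalar features $1$ and baseline $0$.

For the first claim, take an Orthogonal Vectors instance. Delete the coordinates in which all $a_i$ or all $b_j$ vanish. We may assume that no vector is then zero, since otherwise an orthogonal pair exists. Let
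$$f(\mathbf X)=\sum_{j=1}^n\operatorname{ReLU}\Big(1-\sum_{c}b_{jc}\sum_{i=1}^na_{ic}x_i\Big).$$
This network has $L=3$, $M=O(nd)$ and $\pi_i\le nd$. The MI of $\{i\}$ equals $\#\{j:\langle a_i,b_j\rangle=0\}-n$. Accuracy $\varepsilon=1/(3nd)$ determines these integers exactly. The assumed algorithm would thus solve the instance in time $n^{2-\delta+o(1)}$.

For the second claim, take a CNF formula, represent its literals by $x_j$ and $1-x_j$, and add an input $x_0$. Let
$$f(\mathbf X)=\operatorname{ReLU}\Big(x_0-\sum_{\text{clauses }C}\operatorname{ReLU}\Big(1-\sum_{l\in C}l\Big)\Big).$$
On binary inputs, $f$ equals $x_0$ if the formula is satisfied and $0$ otherwise. If the formula is unsatisfiable, all SVs vanish, and the algorithm must return zero. If it is satisfiable, the SV of $x_0$ is positive, and the algorithm must return a non-zero vector. This decides satisfiability. ∎
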